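# PAC learnability versus VC dimension on compact domains: the reach of Martin's Axiom

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pestov proved that, under Martin's Axiom, every class of finite VC dimension on a standard Borel domain is PAC learnable, with no measurability condition on the class as a whole. We determine how far this extends to compact domains with Radon measures. In ZFC, every compact space that maps continuously onto $[0,1]^{\omega_1}$ carries a class of closed sets of VC dimension at most two which is not PAC learnable. Under Martin's Axiom, this is the only obstruction for domains of weight less than continuum, whether or not improper learning is allowed. The bound on the weight is sharp. The same axiom yields a domain of weight continuum with no such map, and a class of closed sets of VC dimension one for which every proper rule has, on some target, error one on every sample.

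## I. Introduction

The equivalence between PAC learnability and finite Vapnik–Chervonenkis (VC) dimension [3], [14] is usually proved under a measurability condition on the concept class. Martin's Axiom (MA) makes that condition unnecessary.

**Theorem 1** (Pestov [12]). *Under MA, a class of universally measurable subsets of a standard Borel space is distribution-free PAC learnable if and only if its VC dimension is finite.*

The known counterexamples in this area stop short of non-learnability. Durst and Dudley [6] gave a class of VC dimension one that is not uniform Glivenko–Cantelli. Blumer *et al.* [3] adapted it, under the Continuum Hypothesis (CH), so that one particular consistent rule fails. Campos, Fernandes and Rodrigues [5] recently obtained such a rule in ZFC, and they note that their construction does not exclude learning by another rule. The undecidability results of [1], [2] concern different learning models.

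Theorem 1 retains a hypothesis on the domain. Every standard Borel space is Borel isomorphic to a compact metric space, so the theorem is a statement about Radon measures on *metrizable* compact spaces. We ask whether metrizability can be dropped. It cannot, and no additional axiom will help.

**Theorem 2** (ZFC). *Let $\Omega$ be a compact space that maps continuously onto $[0,1]^{\omega_1}$. There is a class of closed subsets of $\Omega$, of VC dimension at most two, which is not PAC learnable under Radon measures. For every proper rule and every sample size, the supremum over targets and measures of the outer probability of an error $\ge 1/2$ is at least $1/2$.*

This applies, for instance, to the path space $[0,1]^{[0,1]}$ and to $\beta\mathbb N$. Our main result is that, below the continuum $\mathfrak c$, there is no other obstruction. The *weight* of a space is the least cardinality of a base for its topology.

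**Theorem 3** (Assuming MA). *For a compact space $\Omega$ of weight less than $\mathfrak c$, with Radon measures, the following are equivalent:*

1. *every class of universally measurable sets of finite VC dimension is PAC learnable;*
2. *every class of closed sets of VC dimension at most two is PAC learnable;*
3. *every class of universally measurable sets linearly ordered by inclusion is improperly PAC learnable;*
4. *$\Omega$ does not map continuously onto $[0,1]^{\omega_1}$.*

The case of countable weight is Theorem 1. At weight $\mathfrak c$, the axiom itself produces a counterexample, and the failure occurs on every sample.

**Theorem 4** (Assuming MA). *There is a compact space $K$ of weight and cardinality $\mathfrak c$ on which every Radon measure is separable, so that $K$ does not map continuously onto $[0,1]^{\omega_1}$. It carries a class of closed sets of VC dimension one with the following property. For every proper rule there are a target and a Radon measure for which the error equals one on every sample of every size.*

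After fixing the setting, we begin with a short ZFC example on the Cantor cube. Section IV proves Theorem 2, Sections V and VI prove Theorem 3, and Section VII proves Theorem 4.

The positive half of Theorem 3 combines Pestov's well-ordering rule with a theorem of Fremlin [9]. Most of the work is in the lower bounds. Their comparison of two ways of drawing the same sample is related to the symmetry arguments of Freiling [7] and Shipman [13].

## II. The setting

Compact spaces are Hausdorff. We write $P(\Omega)$ for the set of Radon probability measures on $\Omega$, identified with their completions. A *concept class* $\mathscr C$ is a nonempty family of sets that are measurable for every $\mu\in P(\Omega)$. A measure is *separable* if its $L^1$ space is separable.

A *proper rule* is a map
$$\mathcal L\colon\bigcup_n(\Omega\times\{0,1\})^n\to\mathscr C .$$
An *improper rule* may return arbitrary subsets of $\Omega$. Given a target $C\in\mathscr C$ and $\mu\in P(\Omega)$, the *error* on $\sigma\in\Omega^n$ is the outer measure $\mu^*(\mathcal L(\sigma_C)\triangle C)$, where $\sigma_C$ denotes $\sigma$ labelled by $C$.

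Unless stated otherwise, products of measures are Radon products. The Radon product $\mu^n$ extends the ordinary completed product $\mu^{\otimes n}$. A rule is *PAC* if, for every $\epsilon>0$,
$$\sup_{C\in\mathscr C,\ \mu\in P(\Omega)}(\mu^n)^*\{\sigma:\text{the error on }\sigma\text{ is at least }\epsilon\}\longrightarrow0 .$$
As in [12], *PAC learnable* means learnable by a proper rule.

In [12] the error is also required to be $\mu^{\otimes n}$-measurable. The rule we construct satisfies this requirement, while our lower bounds apply to all maps. Thus the theorems hold under either convention.

We use the following standard facts [10].

- **(R1)** If $f\colon X\to Y$ is a continuous surjection of compact spaces, then $f_*\colon P(X)\to P(Y)$ is onto, and $f(\operatorname{supp}\lambda)=\operatorname{supp}f_*\lambda$.
- **(R2)** $P(X)$ is weak\* compact, the product of measures is jointly continuous, and $\mu\mapsto\mu(W)$ is upper semicontinuous for closed $W$. Fubini's theorem holds for closed sets, and the support of a product is the product of the supports.
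- **(R3)** A measurable subset of a finite product can be approximated in measure by finite disjoint unions of Borel rectangles.
- **(R4)** A Haar integrable function on a Cantor cube $\{0,1\}^I$ agrees almost everywhere with a function of countably many coordinates.

By (R4), a closed set $W$ of positive Haar measure contains a closed set of positive measure depending on countably many coordinates: take the support of Haar measure restricted to $W$.

MA says that in a partial order with the countable chain condition (ccc), any family of fewer than $\mathfrak c$ dense sets is met by a filter. We need three classical consequences [8].

- **(M1)** $2^\kappa=\mathfrak c$ for every infinite $\kappa<\mathfrak c$.
- **(M2)** Sets of reals of cardinality less than $\mathfrak c$ are Lebesgue null.
- **(M3)** If $\mathfrak c>\omega_1$, every $\omega_1$-sequence of sets of positive measure in a probability space has an uncountable subsequence all of whose finite intersections have positive measure.

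## III. Branching the example of Durst and Dudley

The example of [6] is a chain of length $\omega_1$. We replace the chain by a tree. The VC dimension stays equal to one because of the following observation:

$$\text{if }\{C\cap C':C'\in\mathscr C\}\text{ is a chain for every }C\in\mathscr C,\text{ then }\mathrm{VC}(\mathscr C)\le1. \tag{1}$$

Indeed, a shattered pair lies in some $C$, and the concepts selecting its two points separately have incomparable traces on $C$.

**Example 5** (ZFC). Let
$$\Omega=\prod_{\xi<\omega_1}\bigl(\{*\}\sqcup\{0,1\}^{\xi}\bigr).$$
Grouping the factors into countably infinite blocks shows that $\Omega$ is homeomorphic to $\{0,1\}^{\omega_1}$. For $b\in\{0,1\}^{\omega_1}$, put
$$C_b=\prod_{\xi<\omega_1}\{*,\,b|\xi\}.$$
Identify this closed set with $\{0,1\}^{\omega_1}$ by reading $*$ as $0$, and let $\mu_b$ be its Haar measure.

If $b$ and $b'$ first differ at $\Delta$, then $C_b\cap C_{b'}$ consists of the points of $C_b$ equal to $*$ at all coordinates above $\Delta$. Hence the class $\{C_b\}$ has VC dimension one, and $\mu_b(C_{b'})=0$.

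*For every proper rule $\mathcal L$ there is a $b$ such that, for the target $C_b$ and the measure $\mu_b$, the error equals one with outer probability one at every sample size.*

Suppose not. Then for each $b$ there are $n_b$ and a compact subset of $C_b^{n_b}$ of positive measure on which $\mathcal L$ returns $C_b$. By (R4), this set contains a cylinder over a closed set $E_b\subseteq(\{0,1\}^{\alpha_b})^{n_b}$ of positive measure, where $\alpha_b<\omega_1$. Put $t(b)=b|\alpha_b$.

Padding $e\in E_b$ with zeros gives a positively labelled sample that depends only on $e$ and $t(b)$. On this sample the rule returns $C_b$. Therefore distinct branches with the same $t(b)$ and $n_b$ have disjoint sets $E_b$. It follows that $b\mapsto t(b)$ is countable-to-one.

Now construct an increasing sequence $(s_\xi)_{\xi<\omega_1}$ of binary strings of countable length, taking unions at limits. Only countably many branches $b$ satisfy $t(b)\subseteq s_\xi$. Extend $s_\xi$ by $\omega$ bits to a string $s_{\xi+1}$ that is an initial segment of none of them. The branch $b=\bigcup_\xi s_\xi$ satisfies $t(b)\subseteq s_\xi$ for some $\xi$, a contradiction.

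This argument does not simply pull back along a surjection onto the cube, since lifts of different measures $\mu_b$ may have disjoint supports. Theorem 2 needs another construction.

## IV. Domains that map onto an uncountable cube

We start with two ways to imitate a measure by measures living on null sets.

**Lemma 6.** *Let $R$ be an infinite Cantor cube and let $\kappa\in\{\omega_1,\omega_2\}$. Let $f\colon X\to R^\kappa$ be continuous, with $X$ compact, and suppose that $f$ carries $\rho\in P(X)$ to Haar measure $h$. The sets*
$$N_\alpha=\{x\in X:f(x)(\xi)=0\text{ for all }\xi\ge\alpha\},\qquad\alpha<\kappa,$$
*are closed, increasing and $\rho$-null. There are $\mu_\alpha\in P(N_\alpha)$ such that, for every compact $S\supseteq X$, every $\nu\in P(S)$ and every closed $G\subseteq S^n$,*
$$\Bigl(\frac{\mu_\alpha+\nu}{2}\Bigr)^n(G)\ \ge\ \Bigl(\frac{\rho+\nu}{2}\Bigr)^n(G)$$
*for all sufficiently large $\alpha<\kappa$.*

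*Proof.* The first assertion is clear. Let $\mathcal U_\alpha$ be the downward directed family of clopen neighbourhoods of $0$ in $R^\kappa$ that depend only on coordinates $\ge\alpha$. For $U\in\mathcal U_\alpha$, put $\rho_U=\rho(\,\cdot\mid f^{-1}U)$, and let $\mu_\alpha$ be a cluster point of this net. It gives measure one to each $f^{-1}U$. Being Radon, it gives measure one to their intersection $N_\alpha$.

Expand $((\rho+\nu)/2)^n(G)$ as an average of $2^n$ terms. After permuting coordinates, each has the form $(\rho^k\times\nu^{n-k})(W)$ with $W\subseteq X^k\times S^{n-k}$ closed. The measure
$$B\longmapsto(\rho^k\times\nu^{n-k})\{(x,z)\in W:(f(x_1),\dots,f(x_k))\in B\}$$
is dominated by $h^k$. By (R4), it has a density $\varphi$ depending only on coordinates below some $\gamma<\kappa$. Choose one $\gamma$ for all the terms.

If $\alpha\ge\gamma$ and $U\in\mathcal U_\alpha$, independence gives
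$$(\rho_U^k\times\nu^{n-k})(W)=h(U)^{-k}\int_{U^k}\varphi\,dh^k=\int\varphi\,dh^k=(\rho^k\times\nu^{n-k})(W).$$
Thus replacing $\rho$ by $\rho_U$ does not change the measure of $G$. Pass to the cluster point using (R2). ∎

For $y=(y_1,\dots,y_m)$, write $\nu_y=\frac1m\sum_j\delta_{y_j}$.

**Lemma 7.** *Let $S$ be compact, let $\pi,\lambda_1,\dots,\lambda_m\in P(S)$, and put $\lambda=\frac1m\sum_j\lambda_j$. If $G\subseteq S^n$ is closed and $((\pi+\lambda)/2)^n(G)>p$, then*
$$\Bigl\{y\in S^m:\Bigl(\frac{\pi+\nu_y}{2}\Bigr)^n(G)\ge p-\frac{n^2}{m}\Bigr\}$$
*is closed and has positive $\lambda_1\times\dots\times\lambda_m$-measure.*

*Proof.* Closedness follows from (R2). Expand both powers over sequences in $\{0,1,\dots,m\}^n$. Index $0$ has weight $1/2$ and stands for $\pi$. Index $j>0$ has weight $1/(2m)$ and stands for $\lambda_j$ or $\delta_{y_j}$, respectively.

If no positive index is repeated, integration over $y$ turns the term involving the $\delta_{y_j}$ into the term involving the $\lambda_j$. The remaining sequences have total weight at most $n^2/m$. Hence the mean of $((\pi+\nu_y)/2)^n(G)$ exceeds $p-n^2/m$. ∎

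We shall need a single tuple $y$ that works for $\omega_1$ applications of Lemma 7. To keep the VC dimension bounded, it must also lie in one member of a disjoint family fixed in advance. The next two lemmas achieve this.

For the rest of the section, let $R=\{0,1\}^\omega$ and $Q=R^{\omega_1}$, and let $g\colon Y\to Q$ be a continuous surjection with $Y$ compact. For $t\in R^\ell$, $\ell<\omega_1$, put $[t]=\{z\in Q:z|\ell=t\}$. Let $h_t$ be the product of $\delta_t$ with Haar measure on the remaining coordinates.

Call a closed set $Z\subseteq Y$ *large, with stem $t$*, if $g(Z)=[t]$. Using (R1), fix $\lambda_Z\in P(Z)$ with $g_*\lambda_Z=h_t$. For a tuple $\mathbf Z=(Z_1,\dots,Z_m)$ of large sets, put $\Lambda_{\mathbf Z}=\lambda_{Z_1}\times\dots\times\lambda_{Z_m}$.

**Lemma 8.** *If $W\subseteq Y^m$ is closed and $\Lambda_{\mathbf Z}(W)>0$, there are large sets $Z_j'\subseteq Z_j$, with stems of a common length, such that $Z_1'\times\dots\times Z_m'\subseteq W$.*

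*Proof.* By (R3), for every $k\ge1$ there is a Borel rectangle $A_1^k\times\dots\times A_m^k$ of positive measure in which $W$ has conditional measure at least $1-1/k$. Put $\lambda_j^k=\lambda_{Z_j}(\,\cdot\mid A_j^k)$. Let $(\theta_1,\dots,\theta_m)$ be a cluster point of the sequence $(\lambda_1^k,\dots,\lambda_m^k)$ in $\prod_jP(Z_j)$. By (R2), $(\theta_1\times\dots\times\theta_m)(W)=1$, so
$$\operatorname{supp}\theta_1\times\dots\times\operatorname{supp}\theta_m\subseteq W.$$

Each $g_*\lambda_j^k$ is absolutely continuous with respect to $h_{t_j}$, where $t_j$ is the stem of $Z_j$. By (R4), there is one $\gamma<\omega_1$ such that each of these countably many measures is the product of a measure on $R^\gamma$ with Haar measure on $R^{[\gamma,\omega_1)}$. Measures of this form make up a weak\* compact set, so $g_*\theta_j$ has the same form.

By (R1), $g(\operatorname{supp}\theta_j)$ therefore contains $[s_j]$ for some $s_j\in R^\gamma$. Take $Z_j'=\operatorname{supp}\theta_j\cap g^{-1}[s_j]$. ∎

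For each $\ell<\omega_1$, fix an injection $c_\ell\colon\bigcup_{m\ge1}(R^\ell)^m\to R$. Call a finite tuple $z=(z_1,\dots,z_m)$ of points of $Q$ *self-describing* if
$$z_1(\ell)=\dots=z_m(\ell)=c_\ell(z_1|\ell,\dots,z_m|\ell)\tag{2}$$
for all $\ell$ in some closed unbounded subset of $\omega_1$.

Two self-describing tuples with a common entry are equal. Indeed, the two closed unbounded sets have unbounded intersection, and (2) shows that the tuples have equal restrictions to every $\ell$ in it. Consequently the closed sets
$$F_z=g^{-1}\{z_1,\dots,z_m\},\qquad z\text{ self-describing},$$
are pairwise disjoint. Also, $\lambda_Z(F_z)=0$ for every large $Z$, because $h_t$ vanishes on points.

**Lemma 9.** *Fix $m$. Suppose that each $\alpha<\omega_1$ and each $m$-tuple $\mathbf Z$ of large sets are assigned a closed set $W(\alpha,\mathbf Z)\subseteq Y^m$ of positive $\Lambda_{\mathbf Z}$-measure. Then there is $y\in Y^m$ such that $(g(y_1),\dots,g(y_m))$ is self-describing and, for every $\alpha$, we have $y\in W(\alpha,\mathbf Z)$ for some $\mathbf Z$.*

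*Proof.* We construct large sets $Z_j^\alpha$, decreasing in $\alpha$, whose stems $t_j^\alpha$ have a common length $\ell_\alpha$. Start with $Z_j^0=Y$.

Given stage $\alpha$, append the value $c_{\ell_\alpha}(t_1^\alpha,\dots,t_m^\alpha)$ to each stem, obtaining $s_j$. The sets $\widetilde Z_j=Z_j^\alpha\cap g^{-1}[s_j]$ are large. Apply Lemma 8 to $\widetilde{\mathbf Z}$ and $W(\alpha,\widetilde{\mathbf Z})$ to obtain the sets $Z_j^{\alpha+1}$.

At limits take intersections. A continuous map commutes with decreasing intersections of compact sets, so these sets are large, and their stems are the unions of the earlier stems.

Finally, choose $y_j\in\bigcap_{\alpha<\omega_1}Z_j^\alpha$. The sequence $(\ell_\alpha)$ is strictly increasing and continuous, so its range is closed and unbounded. Equation (2) holds on this range. ∎

### Proof of Theorem 2

The cube $[0,1]^{\omega_1}$ contains two disjoint copies of $Q$. Thus $\Omega$ has disjoint closed subsets $X,Y$ with continuous surjections $f\colon X\to Q$ and $g\colon Y\to Q$. Lift Haar measure to $\rho\in P(X)$, and take $N_\alpha,\mu_\alpha$ from Lemma 6. Define
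$$\mathscr C=\{N_\alpha\cup Y:\alpha<\omega_1\}\ \cup\ \{X\cup F_z:z\text{ self-describing}\}.$$

All concepts lie in $X\cup Y$, and their traces on $X$ form a chain. No concept omits both a point of $X$ and a point of $Y$. Hence a shattered set with at least two points lies in $Y$. The traces on $Y$ are $Y$ itself and pairwise disjoint sets, and these cannot shatter three points. So $\mathrm{VC}(\mathscr C)\le2$.

Suppose that the asserted bound fails for a proper rule $\mathcal L$ and a sample size $n$. There is then $p>1/2$ such that, for every target and measure, some compact set of samples of probability greater than $p$ has error less than $1/2$ throughout. Choose $m$ with $q=p-n^2/m>1/2$.

Let $H$ be the set of $\sigma\in\Omega^n$ for which $\mathcal L$, given $\sigma$ with all labels equal to one, returns a concept of the form $N_\beta\cup Y$.

Fix $\alpha<\omega_1$ and an $m$-tuple $\mathbf Z$ of large sets, and put $\lambda=\frac1m\sum_j\lambda_{Z_j}$. Under $(\mu_\alpha+\lambda)/2$, the target $N_\alpha\cup Y$ has full measure, and every concept $X\cup F_z$ has error $1/2$. So there is a compact set $G(\alpha,\mathbf Z)\subseteq H$ of $((\mu_\alpha+\lambda)/2)^n$-measure greater than $p$. By Lemma 7, the set
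$$W(\alpha,\mathbf Z)=\Bigl\{y\in Y^m:\Bigl(\frac{\mu_\alpha+\nu_y}{2}\Bigr)^n\bigl(G(\alpha,\mathbf Z)\bigr)\ge q\Bigr\}$$
is closed and has positive $\Lambda_{\mathbf Z}$-measure.

Lemma 9 now gives a tuple $y$, with all entries in a single $F_z$, and compact sets $G_\alpha\subseteq H$ such that
$$\Bigl(\frac{\mu_\alpha+\nu_y}{2}\Bigr)^n(G_\alpha)\ge q\qquad\text{for every }\alpha<\omega_1.\tag{3}$$

Next consider the target $X\cup F_z$ under $(\rho+\nu_y)/2$. It has full measure, and every concept $N_\beta\cup Y$ has error $1/2$. So there is a compact set $G'$ disjoint from $H$ with $((\rho+\nu_y)/2)^n(G')>p$. By Lemma 6, for all large $\alpha$,
$$\Bigl(\frac{\mu_\alpha+\nu_y}{2}\Bigr)^n(G')>p.$$
This contradicts (3), since $G'$ and $G_\alpha$ are disjoint and $p+q>1$. ∎

## V. Improper rules

To defeat improper rules, we arrange that the learner cannot tell whether the target is null or conull for a fixed measure $\rho\in P(\Omega)$.

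For $\mu,\nu\in P(\Omega)$, write
$$\langle\mu,\nu\rangle=\tfrac12(\mu\times\delta_1+\nu\times\delta_0)\in P(\Omega\times\{0,1\}).$$
If $\mu(C)=1$ and $\nu(C)=0$, this is the law of a point drawn from $(\mu+\nu)/2$ and labelled by $C$. We apply Lemmas 6 and 7 in $S=\Omega\times\{0,1\}$.

Suppose that $\mathscr C$ has an improper PAC rule $\mathcal L$. Fix $n$ for which an error $\ge1/4$ always has outer probability less than $1/3$, and put
$$H=\{s\in S^n:\rho^*(\mathcal L(s))<1/2\}.$$
For $C\in\mathscr C$ we then have the following.

- **(A)** If $\rho(C)=0$ and $\mu(C)=1$, there is a compact $G\subseteq H$ with $\langle\mu,\rho\rangle^n(G)>2/3$.
- **(B)** If $\rho(C)=1$ and $\nu(C)=0$, there is a compact $G'\subseteq S^n\setminus H$ with $\langle\rho,\nu\rangle^n(G')>2/3$.

Indeed, the error is at least $\frac12\rho^*(\mathcal L(s))$ in case (A), and at least $\frac12\rho^*(\Omega\setminus\mathcal L(s))$ in case (B). Inner regularity and Lusin's theorem for the labelling map supply the compact sets.

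**Example 10** (ZFC). Let $\Omega=\{0,1\}^{\omega_1\times\omega_2}$, with Haar measure $\rho$. For $\alpha<\omega_1$ and $\beta<\omega_2$, put
$$N_\alpha=\{x:x(\xi,\eta)=0\text{ whenever }\xi\ge\alpha\},\qquad M_\beta=\{x:x(\xi,\eta)=1\text{ whenever }\eta\ge\beta\}.$$
Since $N_\alpha\cap M_\beta=\emptyset$, the closed sets $N_\alpha$ and the open sets $\Omega\setminus M_\beta$ together form a chain. *This chain is not even improperly PAC learnable.*

Suppose it is. Lemma 6 gives measures $\mu_\alpha\in P(N_\alpha)$. Applied with $\kappa=\omega_2$ after flipping all bits, it also gives measures $\nu_\beta\in P(M_\beta)$.

By (A), choose compact $G_\alpha\subseteq H$ with $\langle\mu_\alpha,\rho\rangle^n(G_\alpha)>2/3$. As $\omega_2$ is regular, Lemma 6 gives one $\beta$ with $\langle\mu_\alpha,\nu_\beta\rangle^n(G_\alpha)>2/3$ for all $\alpha<\omega_1$.

By (B), choose a compact $G'$ disjoint from $H$ with $\langle\rho,\nu_\beta\rangle^n(G')>2/3$. For large $\alpha$, Lemma 6 gives $\langle\mu_\alpha,\nu_\beta\rangle^n(G')>2/3$, a contradiction.

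Under MA, a map onto $[0,1]^{\omega_1}$ suffices.

**Lemma 11** (Assuming MA). *If $\Omega$ has weight less than $\mathfrak c$ and maps continuously onto $[0,1]^{\omega_1}$, then some chain of universally measurable subsets of $\Omega$ is not improperly PAC learnable.*

*Proof.* The hypotheses imply $\mathfrak c>\omega_1$ and, by (M1), $|\Omega|\le\mathfrak c$. Take $X,\rho,N_\alpha,\mu_\alpha$ as in the proof of Theorem 2, and put $N=\bigcup_\alpha N_\alpha$. Give the infinite set $\Omega\setminus N$ a well-ordering of minimal type. Let $\mathscr C$ consist of the sets $N_\alpha$ and the sets $\Omega\setminus F$, where $F$ is a proper initial segment of this ordering. This is a chain.

Each such $F$ has cardinality less than $\mathfrak c$. A Radon probability measure vanishing on points is atomless, so some measurable map carries it to Lebesgue measure on $[0,1]$. By (M2), $F$ is null for every such measure. Hence $F$ is universally measurable and $\rho(F)=0$.

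Suppose that $\mathscr C$ has an improper PAC rule. Take $n,H$ as above, and choose $m$ with $q=2/3-n^2/m>1/2$. By (A) and Lemma 7, there are compact sets $G_\alpha\subseteq H$ and $W_\alpha\subseteq X^m$ such that $\rho^m(W_\alpha)>0$ and
$$\langle\mu_\alpha,\nu_y\rangle^n(G_\alpha)\ge q\qquad(y\in W_\alpha).$$
By inner regularity, we may assume $W_\alpha\subseteq(X\setminus N_\alpha)^m$.

By (M3) and compactness, some $y$ belongs to $W_\alpha$ for uncountably many $\alpha$. Its entries lie outside $N$, and therefore in a single proper initial segment $F$. Apply (B) to $\Omega\setminus F$ and $\nu_y$, obtaining $G'$. For a large $\alpha$ with $y\in W_\alpha$, Lemma 6 shows that the disjoint sets $G'$ and $G_\alpha$ both have $\langle\mu_\alpha,\nu_y\rangle^n$-measure greater than $1/2$. This is impossible. ∎

## VI. Small domains under Martin's Axiom

The link between topology and measure is the following result.

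**Theorem 12** (Fremlin [9]). *Assume MA and the negation of CH. A compact space carrying a non-separable Radon probability measure maps continuously onto $[0,1]^{\omega_1}$.*

We also need a known extension of the Martin–Solovay theorem (see [8]). We include the argument because it is used again in Section VII.

**Lemma 13** (Assuming MA). *For a separable Radon probability measure $\mu$, a union of fewer than $\mathfrak c$ null sets is null, and a union of fewer than $\mathfrak c$ measurable sets is measurable.*

*Proof.* Order the open sets of measure less than $\epsilon$ by reverse inclusion. In an uncountable family, uncountably many members have measure less than $\epsilon-\eta$ for some $\eta>0$. By separability, two of these have symmetric difference of measure less than $\eta$, so they are compatible. Thus the order is ccc.

The conditions containing a given null set are dense. The union of a filter meeting all the relevant dense sets covers the given null sets, and has measure at most $\epsilon$ by inner regularity.

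For the second assertion, choose a countable subunion of maximal measure and apply the first assertion to the remainders. ∎

**Lemma 14** (Assuming MA). *Suppose that $|P(\Omega)|\le\mathfrak c$ and that every member of $P(\Omega)$ is separable. Then every concept class of finite VC dimension $d$ has a consistent proper PAC rule whose error is $\mu^{\otimes n}$-measurable. Its sample complexity is $O\bigl((d\log(1/\epsilon)+\log(1/\delta))/\epsilon\bigr)$.*

*Proof.* A separable measure has at most $\mathfrak c$ measurable sets modulo null sets. Hence there is $\mathscr C_0\subseteq\mathscr C$, of cardinality at most $\mathfrak c$, that contains a $\mu$-equivalent copy of every $C\in\mathscr C$ for every $\mu\in P(\Omega)$.

Well-order $\mathscr C$ as $(C_\beta)$, with $\mathscr C_0$ an initial segment of type at most $\mathfrak c$. Following [12], let $\mathcal L$ return the first consistent concept, or $C_0$ if there is none.

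Fix $C,\mu,n$, and choose $\alpha<\mathfrak c$ with $\mu(C_\alpha\triangle C)=0$. For $\beta\le\alpha$, put $D_\beta=\Omega\setminus(C_\beta\triangle C)$. The rule returns $C_\beta$ on $D_\beta^n\setminus\bigcup_{\gamma<\beta}D_\gamma^n$.

By separability, there are a measurable map $\phi\colon\Omega\to\{0,1\}^\omega$ and Borel sets $B_\beta$ such that $D_\beta\triangle\phi^{-1}B_\beta$ is null. By Lemma 13, all these exceptional sets, for $\beta\le\alpha$, lie in one null set.

Now apply Lemma 13 to $(\phi_*\mu)^n$. The disjoint sets
$$B_\beta^n\setminus\bigcup_{\gamma<\beta}B_\gamma^n,\qquad\beta\le\alpha,$$
are measurable and cover the conull set $B_\alpha^n$. Countably many have positive measure, and the union of the others is null.

Pulling back, we find that outside a $\mu^{\otimes n}$-null set, $\mathcal L$ takes countably many values, each on a $\mu^{\otimes n}$-measurable set. So its error is measurable. The usual bound for consistent hypotheses [3] applies to this countable subclass together with $C$, and gives the stated sample complexity. ∎

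### Proof of Theorem 3

Condition 1 implies conditions 2 and 3, since a chain has VC dimension at most one. Condition 2 implies condition 4 by Theorem 2. Condition 3 implies condition 4 by Lemma 11.

Assume condition 4. If CH holds, then $\Omega$ is metrizable, so all its Radon measures are separable. If CH fails, the same conclusion follows from Theorem 12. Moreover, $C(\Omega)$ has a dense subset of cardinality less than $\mathfrak c$, so $|P(\Omega)|\le\mathfrak c$ by (M1). Lemma 14 gives condition 1. ∎

## VII. A domain of weight continuum

We return to the tree of Example 5, and build a version with more concepts than samples.

Compact spaces of cardinality $\mathfrak c$ carrying $2^{\mathfrak c}$ mutually singular Radon measures were obtained under MA by Fremlin and Plebanek [11]. Here we also need the carriers to form a class of VC dimension one, and all measures on the space to be separable. For the latter we use an almost increasing sequence of summable slaloms, as Borodulin-Nadzieja and Inamdar do in [4], following Fremlin, Kunen and Todorčević.

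**Lemma 15** (Assuming MA). *There are a Cantor space $Y$, a measure $\rho\in P(Y)$ and closed sets $E_\beta\subseteq Y$, $\beta<\mathfrak c$, such that:*

- *(i) for each $y\in Y$, the set $\{\beta:y\in E_\beta\}$ is bounded in $\mathfrak c$;*
- *(ii) if $\gamma<\beta$, then $E_\gamma\cap E_\beta$ is relatively clopen in $E_\beta$;*
- *(iii) $\sup_{\beta>\gamma}\rho(E_\beta)=1$ for every $\gamma<\mathfrak c$.*

*Proof.* Let $Y=\prod_{k\ge1}\{1,\dots,2^k\}$, with the product $\rho$ of the uniform measures. Identify each point with its graph, a subset of $J=\{(k,i):k\ge1,\ 1\le i\le2^k\}$. For $A\subseteq J$, put $w(A)=\sum_{(k,i)\in A}2^{-k}$.

Any family of fewer than $\mathfrak c$ sets with $w<\infty$ has an upper bound, modulo finite sets, with $w<\infty$. To see this, order the sets with $w<1$ by reverse inclusion. The metric $w(A\triangle B)$ is separable, so this order is ccc, as in Lemma 13. The conditions containing all but finitely much of a given member of the family are dense. The union of a filter meeting these dense sets has $w\le1$.

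Enumerate $Y=\{y_\beta:\beta<\mathfrak c\}$. Recursively choose $A_\beta$, with $w(A_\beta)<\infty$, containing $y_\beta$ and every earlier $A_\gamma$ modulo finite sets. By deleting a finite set, arrange that $w(A_\beta)<2^{-k}$ when $\beta=\beta_0+k$, with $k$ finite and $\beta_0$ zero or a limit. Put
$$E_\beta=\{y\in Y:y\cap A_\beta=\emptyset\}.$$

Then $y_\gamma\notin E_\beta$ for $\beta\ge\gamma$, which gives (i). Finiteness of $A_\gamma\setminus A_\beta$ gives (ii). The inequality $\rho(E_\beta)\ge1-w(A_\beta)$ gives (iii). ∎

### Proof of Theorem 4

*The space.* Let $T$ be the tree of binary strings of length less than $\mathfrak c$, and write $|t|$ for the length of $t$. By (M1), $T$ has cardinality $\mathfrak c$. Identify subsets of $T$ with points of $\{0,1\}^T$. Let $K$ consist of the pairs $(y,S)\in Y\times\{0,1\}^T$ such that:

- (a) $S$ is a chain, and $y\in E_{|t|}$ for every $t\in S$;
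- (b) if $t\in S$, $s$ is an initial segment of $t$, and $y\in E_{|s|}$, then $s\in S$.

Condition (a) defines a closed set. Within that set, failure of (b) is an open condition, by (ii). Hence $K$ is compact, zero-dimensional and of weight at most $\mathfrak c$.

For $(y,S)\in K$, property (i) gives $u=\bigcup S\in T$. By (a) and (b), the set $S$ is determined by $y$, by $u$, and by whether $u\in S$. Since $K$ contains $Y\times\{\emptyset\}$, its cardinality is $\mathfrak c$.

*Separability of measures.* Let $\mu\in P(K)$, let $\pi\colon K\to Y$ be the projection, and put $U_t=\{(y,S)\in K:t\in S\}$. The sets $U_t$ and the preimages of clopen subsets of $Y$ generate the clopen algebra of $K$, which is dense in the measure algebra. So it suffices to show that $\{U_t:t\in T\}$ is separable for the distance $\mu(U_s\triangle U_t)$.

Let $u_t\in L^1(\pi_*\mu)$ be the density of $B\mapsto\mu(U_t\cap\pi^{-1}B)$. If $s$ is an initial segment of $t$, then $U_t\subseteq U_s$ over $E_{|s|}$, while $U_s$ is empty over its complement. Thus
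$$\mu(U_s\triangle U_t)=\|u_s-u_t\|_1\qquad\text{for comparable }s,t.\tag{4}$$
For incomparable $s,t$, the sets $U_s$ and $U_t$ are disjoint.

Suppose that uncountably many $U_t$ are pairwise at distance at least $\epsilon>0$. All but at most one have measure at least $\epsilon/2$. Since $L^1(\pi_*\mu)$ is separable, infinitely many of these have densities pairwise at distance less than $\epsilon$. By (4), their indices are pairwise incomparable. We obtain infinitely many disjoint sets of measure at least $\epsilon/2$, which is impossible.

So every Radon measure on $K$ is separable. A lift of the product measure on $[0,1]^{\omega_1}$ would be non-separable, so by (R1), $K$ does not map continuously onto that cube.

*The class.* For $b\in\{0,1\}^{\mathfrak c}$, define the closed set
$$C_b=\{(y,S)\in K:\text{every member of }S\text{ is an initial segment of }b\}.$$
If $b$ and $b'$ first differ at $\Delta$, then $C_b\cap C_{b'}$ consists of the points of $C_b$ for which every member of $S$ has length at most $\Delta$. By (1), the class has VC dimension at most one.

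The map
$$y\longmapsto\bigl(y,\{b|\beta:y\in E_\beta\}\bigr)$$
sends $Y$ into $C_b$, and preimages of clopen sets are Borel. It therefore carries $\rho$ to a finitely additive probability on the clopen algebra of $C_b$. This extends to a Radon measure $\mu_b$.

For $b'\ne b$ and $\beta>\Delta$, the clopen set $U_{b|\beta}$ misses $C_{b'}$ and has $\mu_b$-measure $\rho(E_\beta)$. By (iii),
$$\mu_b(C_b)=1,\qquad\mu_b(C_{b'})=0\quad(b'\ne b).\tag{5}$$

*Failure of learning.* By (5), there are $2^{\mathfrak c}$ distinct concepts. There are only $\mathfrak c$ finite labelled samples. Every proper rule therefore omits some $C_b$ from its range. For this target and the measure $\mu_b$, equation (5) shows that the error is one on every sample.

Finally, Theorem 3 shows that the weight of $K$ cannot be less than $\mathfrak c$. ∎

## VIII. Conclusion

Martin's Axiom removes the measurability condition on a concept class, but a condition on the domain must remain. For compact domains of weight less than continuum, the exact condition is the absence of a continuous map onto $[0,1]^{\omega_1}$. Its necessity is a theorem of ZFC at every weight, and its sufficiency fails at weight continuum.

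We have not addressed whether MA can be dropped for standard Borel domains. Our ZFC example against improper rules has weight $\omega_2$, and we do not know whether weight $\omega_1$ suffices for such an example without additional axioms.
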